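\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\Bd}{\mathcal B_d}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\fp}{f^\dagger}
\newcommand{\la}{\lambda}
\newcommand{\rb}{{\bar r}}
\newcommand{\nd}{n_\delta}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Rates for Gradient Methods in Non-Linear Inverse Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

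\begin{document}
\maketitle

\begin{abstract}
We determine the exact worst-case rate of early-stopped gradient descent (GD) for nonlinear inverse problems under random design, in the setting of Abhishake, M\"ucke and Helin. The rate involves two effective dimensions, that of the tangent kernel and that of the ambient reproducing kernel Hilbert space (RKHS). It is polynomially faster than the known bound whenever the first has the smaller exponent. A matching lower bound holds for every stopping rule and proves that GD saturates at source exponent $1/2$. The upper bound extends, with high probability, to mini-batch stochastic gradient descent (SGD). Finally, a fixed number of restarts removes both the saturation and the influence of the ambient space, and gives the minimax rate for every source exponent. No smallness condition on the source element is needed.
\end{abstract}

\section{Introduction}

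In many applications, such as the identification of a coefficient in a differential equation, the quantity of interest is seen only through a nonlinear map, at scattered locations and with noise. Statistical inverse learning describes this by independent copies of a pair $(X,Y)$ with
\[ Y=[A(\fp)](X)+\epsilon . \]
The operator $A:\cH_1\to\cH_2$ is known and takes values in an RKHS. The law of $X$ is unknown, and the task is to recover $\fp$.

For linear $A$ the optimal rates are known \citep{CDV,BM}. If $\fp$ has smoothness $r$ relative to the covariance operator of the problem, and the effective dimension of that operator grows like $\la^{-\tau}$, then the minimax reconstruction rate is $n^{-r/(2r+1+\tau)}$. GD attains it for all $r>0$.

For nonlinear $A$ there are two covariance operators. The \emph{ambient} operator $L$ belongs to $\cH_2$, and the \emph{tangent} operator is $T=A'(\fp)^*LA'(\fp)$. Their effective dimensions have exponents $\nu$ and $\tau\le\nu$. Since $\cH_2$ has to contain the ranges of all derivatives $A'(f)$ near $\fp$, the gap can be large. The available rates are expressed through $\nu$. \citet{RBM} obtain $n^{-r/(2r+1+\nu)}$ for a global minimizer of the Tikhonov functional when $r\in[1/2,1]$. The main theorem of \citet{AMH} gives
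\begin{equation}\label{eq:old}
n^{-\rb/(2\rb+1+\nu)},\qquad \rb:=\min\{r,1/2\},
\end{equation}
for GD, and its authors observe that the method appears to saturate. This leaves open whether $\nu$ can be replaced by $\tau$, and whether the saturation is real.

\paragraph{Our Contribution.} We answer both questions in the setting of \citet{AMH}. The worst-case reconstruction rate of GD is exactly
\begin{equation}\label{eq:new}
n^{-\rb/\gamma},\qquad \gamma=\max\{\,2\rb+1+\tau,\ 1+(2\rb+1)\nu\,\}.
\end{equation}
This improves the exponent in \eqref{eq:old} whenever $\tau<\nu<1$, for the same algorithm. The lower bound applies to the best iterate along the whole trajectory. We also find the exact exponent when $A'$ is H\"older continuous at $\fp$, and we prove the upper bound for mini-batch SGD.

By \eqref{eq:new}, GD is not minimax optimal in general. We show that restarting it a fixed number of times on the linearized problem gives the minimax rate $n^{-r/(2r+1+\tau)}$, for every $r>0$ and every $\nu$. All results cover the prediction error as well.

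\paragraph{Organization.} {\bf Section \ref{sec:setting}} describes the model and the algorithms. {\bf Section \ref{sec:main}} states the remaining assumptions and the theorems, which {\bf Section \ref{sec:disc}} compares with earlier work. The proofs are in {\bf Appendices \ref{app:prelim}--\ref{app:prob}}.

\paragraph{Notation.} All Hilbert spaces are real and separable. We write $\|\cdot\|$ for the norm of the space in which the argument lies and for the operator norm, and $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm. For a confidence parameter $\delta\in(0,1)$ we put
\[ \ell:=\log(6/\delta),\qquad \nd:=n/\ell^2 . \]
The numbers in Assumptions \ref{ass:noise}--\ref{ass:dim} are called \emph{structural constants}. Positive constants $c,C,c_\star,C_\star,n_\star$ depend only on them. In particular, they do not depend on $n$, $\delta$ or the step size. The values of $c$ and $C$ may change from line to line.

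\section{Statistical Non-Linear Inverse Learning}\label{sec:setting}

\subsection{Setting}

{\bf Statistical Model and Noise Assumption.} Let $\cX$ be a Polish space, $\cY$ a Hilbert space, and $A:\mathcal D(A)\subset\cH_1\to\cH_2$, where $\cH_2$ consists of functions $\cX\to\cY$. We observe independent copies $(x_i,y_i)_{i\le n}$ of $(X,Y)$. By $L^2$ we mean the space of $\cY$-valued functions that are square integrable for the law of $X$.

\begin{assumption}[True solution and noise]\label{ass:noise}
There is $\fp\in\mathcal D(A)$ such that $\epsilon=Y-[A(\fp)](X)$ satisfies $\EE[\epsilon\,|\,X]=0$ and $\EE[\|\epsilon\|^l\,|\,X]\le\frac12\,l!\,\Sigma^2M^{l-2}$ for all integers $l\ge2$.
\end{assumption}

\noindent{\bf RKHS Structure.} We denote the evaluation $g\mapsto g(x)$ by $S_x:\cH_2\to\cY$.

\begin{assumption}[Kernel]\label{ass:kernel}
The elements of $\cH_2$ are measurable and $\sup_x\|S_x\|_{HS}\le\kappa_0$.
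\end{assumption}

Let $S:\cH_2\to L^2$ be the inclusion. We set $L=S^*S$ and $F=S\circ A$.

\subsection{Linearization and Tangent Kernel}

\begin{assumption}[Fr\'echet derivative]\label{ass:der}
The closed ball $\Bd$ of radius $d$ around $\fp$ lies in the interior of $\mathcal D(A)$. At every $f\in\Bd$ the operator $A$ is Fr\'echet differentiable, and for some $\beta\in[0,1]$
\[ \|A'(f)\|\le\lip,\qquad \|A'(f)-A'(\fp)\|\le C_\beta\|f-\fp\|^\beta . \]
\end{assumption}

For $\beta=0$ the second inequality follows from the first. This is the case considered by \citet{AMH}. We put
\[ \kappa=\kappa_0\lip,\qquad B=SA'(\fp),\qquad T=B^*B . \]
Thus $T$ is the covariance operator of their tangent kernel $(x,x')\mapsto S_xA'(\fp)(S_{x'}A'(\fp))^*$.

\subsection{Gradient Descent and Its Variants}

All methods start at $g_0\in\cH_1$ and use a constant step size $\eta\in(0,\kappa^{-2}]$. Write
\[ \nabla_i(f)=(S_{x_i}A'(f))^*\big([A(f)](x_i)-y_i\big),\qquad \hat G(f)=\frac1n\sum_{i=1}^n\nabla_i(f). \]

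\noindent{\bf Gradient Descent.} The iterates are
\begin{equation}\label{eq:GD}
g_{t+1}=g_t-\eta\,\hat G(g_t),\qquad t\ge0 .
\end{equation}

\noindent{\bf Stochastic Gradient Descent.} Let the indices $j_{t,i}$ be uniform on $\{1,\dots,n\}$, independent of each other and of the data. With batch size $b$ and $f_0=g_0$,
\begin{equation}\label{eq:SGD}
f_{t+1}=f_t-\frac\eta b\sum_{i=1}^b\nabla_{j_{t,i}}(f_t).
\end{equation}

\noindent{\bf Restarted Gradient Descent.} Given $K$ and $N_0,\dots,N_K$, take disjoint blocks $0,\dots,K$ of the sample, each of size $\lfloor n/(K+1)\rfloor$. Let $\hat f_0$ be the result of $N_0$ steps of \eqref{eq:GD} on block $0$. For $k=1,\dots,K$, let $\hat f_k$ be the result of $N_k$ steps of \eqref{eq:GD} on block $k$, started again at $g_0$, with $A$ replaced by the affine map
\begin{equation}\label{eq:restart}
f\mapsto A(\hat f_{k-1})+A'(\hat f_{k-1})(f-\hat f_{k-1}).
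\end{equation}

\section{Main Results}\label{sec:main}

We use the nonlinearity conditions of \citet{HNS}, as adopted by \citet{AMH}.

\begin{assumption}[Nonlinearity]\label{ass:A}
There are $\alpha\in(0,1/2)$ and $C_R>0$ such that for all $f,\tilde f\in\Bd$:
\begin{enumerate}[(i)]
\item $\|F(f)-F(\tilde f)-F'(\tilde f)(f-\tilde f)\|\le\alpha\|F(f)-F(\tilde f)\|$;
\item $F'(f)=R_fB$ for an operator $R_f$ on $L^2$ with $\|R_f-I\|\le C_R\|f-\fp\|$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Source condition]\label{ass:source}
We have $\|g_0-\fp\|\le d_0<d$, and $g_0-\fp=T^rg$ with $r>0$ and $\|g\|\le D$.
\end{assumption}

The starting point has to lie inside the ball on which $A$ is controlled, but $D$ is arbitrary. For a positive trace class operator $U$, let $\cN_U(\la)=\tr(U(U+\la)^{-1})$.

\begin{assumption}[Effective dimensions]\label{ass:dim}
For some $0<\tau\le\nu\le1$ and all $\la>0$,
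\[ \cN_T(\la)\le C_\cN\la^{-\tau},\qquad \cN_L(\la)\le C_\cN\la^{-\nu}. \]
\end{assumption}

The $j$-th eigenvalue of $T$ is at most $\lip^2$ times that of $L$. Hence the bound on $\cN_L$, which is the hypothesis of \citet{AMH}, always allows $\tau=\nu$. The choice $\tau=\nu=1$ is always valid.

\medskip
\noindent{\bf Example (Link function of limited smoothness).} Let $X$ be uniform on $[0,1]$, let $\cH_1=H^k[0,1]$ with $k\ge2$, and let $A(f)=\Phi\circ f$. Suppose that $1\le\Phi'\le5/4$ and that $\Phi''$ is bounded and continuous. The derivative $A'(f)h=\Phi'(f)h$ need not take values in $H^2$, and we choose $\cH_2=H^1[0,1]$. Assumptions \ref{ass:der} and \ref{ass:A} hold on every ball, with $\beta=0$, $\alpha=1/4$, and $R_f$ the multiplication by $\Phi'(f)/\Phi'(\fp)$. Here $\nu=1/2$ and $\tau=1/(2k)$. For $r=1/2$, the rate \eqref{eq:old} is $n^{-1/5}$, while \eqref{eq:new} is $n^{-k/(4k+1)}$.

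\medskip
Errors are measured by $\|T^u(f-\fp)\|$ with $u\in[0,1/2]$. For $u=0$ this is the reconstruction error. For $u=1/2$ it agrees on $\Bd$ with the prediction error $\|F(f)-F(\fp)\|$ up to a factor $2$, see Lemma \ref{lem:basic}.

\subsection{Gradient Descent}

In the first theorem, $1/\la$ is the time horizon and $\sigma$ is the level of the stochastic error. The proofs for this subsection are in Appendix \ref{app:GD}.

\begin{theorem}\label{thm:GD}
Let Assumptions \ref{ass:noise}--\ref{ass:dim} hold. There are $c_\star\in(0,1/e]$ and $C_\star$ with the following property. Let $\delta\in(0,1)$ and $\la,\sigma>0$ satisfy
\begin{equation}\label{eq:adm}
\nd\la^{1+\tau}\sigma^2\ge1,\qquad \nd\la^{1+\nu}\sigma^{2\nu(1-\beta)}\ge1,\qquad \max\{\la,\ \sigma\log(1/\la)\}\le c_\star .
\end{equation}
Then, with probability at least $1-\delta$, for all $t\le1/(\eta\la)$ and all $u\in[0,1/2]$, we have $g_t\in\Bd$ and
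\begin{equation}\label{eq:bound}
\|T^u(g_t-\fp)\|\le C_\star(1+\eta t)^{-u}\big((1+\eta t)^{-\rb}+\sigma\big).
\end{equation}
\end{theorem}

Define
\begin{equation}\label{eq:gamma}
\gamma:=\max\{\,2\rb+1+\tau,\ \ 1+\nu+2\rb\nu(1-\beta)\,\},
\end{equation}
which for $\beta=0$ is the exponent in \eqref{eq:new}. The choice $\la=\nd^{-1/\gamma}$, $\sigma=\la^\rb$ satisfies \eqref{eq:adm} once $\nd$ is large, and gives the following rate.

\begin{corollary}[Rate of Convergence]\label{cor:GD}
Let Assumptions \ref{ass:noise}--\ref{ass:dim} hold, let $\nd\ge n_\star$ and put $T_n=\lfloor\eta^{-1}\nd^{1/\gamma}\rfloor$. With probability at least $1-\delta$, for all $t\le T_n$ and $u\in[0,1/2]$,
\[ \|T^u(g_t-\fp)\|\le C(1+\eta t)^{-(\rb+u)},\qquad\text{and so}\qquad \|T^u(g_{T_n}-\fp)\|\le C\Big(\frac{\log^2(6/\delta)}{n}\Big)^{\frac{\rb+u}{\gamma}} . \]
\end{corollary}

The exponent cannot be improved for any value of $(r,\tau,\nu,\beta)$, even by a stopping rule that knows $\fp$.

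\begin{theorem}[Lower bound for GD]\label{thm:lower}
Fix $r>0$, $0<\tau\le\nu\le1$ and $\beta\in[0,1]$. There are numerical values of the other structural constants, a constant $c>0$ and a sequence $\delta_n\to0$ with the following property. For all large $n$ and every $\eta\in(0,\kappa^{-2}]$, there is a problem satisfying Assumptions \ref{ass:noise}--\ref{ass:dim}, with bounded outputs and with $A$ infinitely differentiable on $\cH_1$, such that with probability at least $1-\delta_n$
\[ \inf_{t\ge0}\|T^u(g_t-\fp)\|\ge c\,n^{-\frac{\rb+u}{\gamma}}\qquad\text{for all }u\in[0,1/2]. \]
\end{theorem}

\subsection{Stochastic Gradient Descent}

The next result is proved in Appendix \ref{app:SGD}.

\begin{theorem}\label{thm:SGD}
Let Assumptions \ref{ass:noise}--\ref{ass:dim} hold and let $\|\epsilon\|\le M$ almost surely. Then Theorem \ref{thm:GD} holds for the iterates \eqref{eq:SGD}, with probability taken over the data and the indices, provided that
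\begin{equation}\label{eq:batch}
b\ge\frac{\eta}{\la\sigma^2}\,\log\frac1\la\,\log\frac{4}{\eta\la\delta}.
\end{equation}
\end{theorem}

For fixed $\delta$, SGD therefore attains the rate of Corollary \ref{cor:GD} with a constant $\eta$ and $b$ of order $n^{(2\rb+1)/\gamma}\log^2n$. It also does so with $b=1$ and $1/\eta$ of that order. Both choices use $O(n^{(2\rb+2)/\gamma-1}\log^2n)$ passes over the data.

\subsection{Restarted Gradient Descent}

Set
\[ q=1+\frac{\rb}{2r+1},\qquad K=\Big\lceil\frac{\log(2/\rb)}{\log q}\Big\rceil,\qquad \la_k=\nd^{-q^{k-K}/(2r+1+\tau)}\quad(0\le k\le K), \]
and use $N_0=\lfloor\nd^{1/4}/\eta\rfloor$ and $N_k=\lfloor1/(\eta\la_k)\rfloor$ for $k\ge1$. The number of restarts depends only on $r$, and neither $\nu$ nor $\beta$ is used. The proofs are in Appendix \ref{app:restart}.

\begin{theorem}\label{thm:restart}
Let Assumptions \ref{ass:noise}--\ref{ass:dim} hold with any $r>0$, and let $\nd\ge n_\star$. With probability at least $1-\delta$, we have $\hat f_0,\dots,\hat f_K\in\Bd$ and
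\[ \|T^u(\hat f_K-\fp)\|\le C_\star\Big(\frac{\log^2(6/\delta)}{n}\Big)^{\frac{r+u}{2r+1+\tau}}\qquad\text{for all }u\in[0,1/2]. \]
\end{theorem}

This rate is minimax optimal, because our class contains linear problems, for which the lower bound is due to \citet{BM}. For completeness we record a version in probability.

\begin{proposition}\label{prop:minimax}
Take the structural constants of Theorem \ref{thm:lower}. For every $n$ there is a linear operator $A$ such that every estimator $\hat f$ satisfies, for some law obeying Assumptions \ref{ass:noise}--\ref{ass:dim},
\[ \PP\Big(\|T^u(\hat f-\fp)\|\ge\tfrac D2\,n^{-\frac{r+u}{2r+1+\tau}}\ \text{ for all }u\in[0,1/2]\Big)\ge\tfrac14 . \]
\end{proposition}

\section{Discussion of Results}\label{sec:disc}

{\bf GD and SGD under random design.} The closest work is \citet{AMH}. Their GD bound is the case $\beta=0$, $\tau=\nu<1$, $\la=n^{-1/(2\rb+1+\nu)}$, $\sigma=\ell\la^\rb$ of Theorem \ref{thm:GD}; this choice satisfies \eqref{eq:adm} for large $n$. They require $\delta$ to exceed a fixed $\delta_0$, while we allow every $\delta$. Our gain in the exponent comes from treating the noise at two scales. The part that passes through $A'(\fp)$ is governed by $T$. Only the part that passes through $A'(g_t)-A'(\fp)$ needs the ambient space, and it shrinks with the error.

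Their SGD bound is in expectation over the indices, and for $b=1$ it uses $n^{1/(2\rb+1+\nu)}$ passes. Theorem \ref{thm:SGD} controls the whole path with high probability. Even for $\tau=\nu$ it needs only $n^{(1-\nu)/(2\rb+1+\nu)}\log^2n$ passes with $b=1$. For a step size of order one, our batch condition has two additional logarithmic factors.

\medskip
\noindent{\bf Penalized estimators.} \citet{RBM} use a quadratic bound on the Taylor remainder, which is weaker than Assumption \ref{ass:A}, together with a smallness condition on the source element. Under Assumption \ref{ass:A}, Theorem \ref{thm:restart} replaces their $\nu$ by $\tau$ and their range $r\in[1/2,1]$ by $r>0$, and it avoids global nonconvex minimization. \citet{ABHR} study $\ell^1$ penalties on sparsity classes. Their rates are also expressed through the ambient effective dimension.

\medskip
\noindent{\bf Iterative methods without random design.} The energy estimate and the error recursion in Appendix \ref{app:GD} originate in the analysis of the Landweber iteration by \citet{HNS}, who assume a small source element. For deterministic noise and $r=1/2$, \citet{Jin} removed that assumption. The scheme \eqref{eq:restart} is a Newton--Landweber method in the sense of \citet{Kal}, combined with the sample splitting familiar from one-step estimation. \citet{BHM} showed that regularized Newton methods reach the rates of the linearized problem under Hilbert space noise. In those settings the norm of the data space is known. Theorem \ref{thm:restart} treats an unknown design.

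\medskip
\noindent{\bf Lower bounds.} In Theorem \ref{thm:lower}, the first term of $\gamma$, including the saturation, is realized by a quadratic operator. For the second term, one coordinate of the iterate stores the sample, and the derivative at that iterate is aligned with the noise. The idea of storing the sample in the iterates comes from stochastic convex optimization \citep{SSK,Livni}. Here it has to be made compatible with Assumption \ref{ass:A} and with both effective dimensions.

The hard problem depends on $n$ and $\eta$ and has outputs in $\RR^4$. It uses the fact that Assumptions \ref{ass:der} and \ref{ass:A}(ii) compare $A'(f)$ only with $A'(\fp)$. We do not claim that the second term of $\gamma$ is necessary under stronger smoothness assumptions, or for SGD. As in \citet{AMH}, our stopping times are chosen a priori.

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Notation}

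We write $s_t=1+\eta t$ and $Q=I-\eta T$. The population gradient is $G(f)=F'(f)^*(F(f)-F(\fp))$. For a positive operator $U$ and $\mu>0$, let
\[ \|v\|_{U,\mu}^2=\|v\|^2+\mu^{-1}\ip{Uv}{v}. \]
We abbreviate
\[ \|v\|_\la=\|v\|_{T,\la},\qquad [v]_\la=\|v\|_\la^{\theta}\|v\|^{1-\theta}\quad\text{with }\theta=1-\tau/2 . \]
For $\la\le1$ and $u\in[0,1/2]$ we have $[v]_\la\le\|v\|_\la\le C\la^{-1/2}\|v\|$ and $\|T^uv\|\le\la^u\|v\|_\la$.

\subsection{Preliminary Results}

\begin{lemma}\label{lem:basic}
Let $f\in\Bd$, $e=f-\fp$ and $\varrho=\|F(f)-F(\fp)\|$. Then
\begin{enumerate}[(a)]
\item $\|F(f)-F(\fp)-Be\|\le C_R\|e\|\|Be\|$ and $\frac23\|Be\|\le\varrho\le2\|Be\|$;
\item $\ip{G(f)}{e}\ge(1-\alpha)\varrho^2$, $\|G(f)\|\le\kappa\varrho$, and $|\ip{G(f)}{v}|\le C\varrho\|Bv\|$ for all $v$;
\item $G(f)=Te+B^*w(f)$ with $\|w(f)\|\le3C_R\|e\|\|Be\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in (a) is the mean value inequality for $F-B$ combined with Assumption \ref{ass:A}(ii). The second is Assumption \ref{ass:A}(i) with $\tilde f=\fp$. Exchanging the two points gives $\|F'(f)e-(F(f)-F(\fp))\|\le\alpha\varrho$, and hence the first bound in (b). The others follow from $\|F'(f)\|\le\kappa$ and $\|R_f\|\le1+C_Rd$. For (c), take $w(f)=(R_f^*-I)(F(f)-F(\fp))+(F(f)-F(\fp)-Be)$ and use (a).
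\end{proof}

\begin{lemma}\label{lem:sums}
Let $0\preceq U\preceq\kappa^2I$. With constants that also depend on the exponents $a,a'$,
\begin{gather}
\|U^a(I-\eta U)^k\|\le Cs_k^{-a}\qquad(a\ge0),\label{eq:spec}\\
\eta\sum_{k\ge0}\|U^{1/2}(I-\eta U)^kv\|^2\le\|v\|^2,\label{eq:square}\\
\eta\sum_{j<t}s_{t-1-j}^{-a}s_j^{-a'}\le
\begin{cases}Cs_t^{1-a-a'},&a,a'\in[0,1),\\ Cs_t^{-a'}\log(2s_t),&a=1,\ a'\in[0,1].\end{cases}\label{eq:conv}
\end{gather}
\end{lemma}

\begin{proof}
For $x\in[0,\kappa^2]$ we have $x^a(1-\eta x)^k\le e^{\kappa^2}x^ae^{-s_kx}\le Cs_k^{-a}$ and $\eta x\sum_k(1-\eta x)^{2k}\le1$. For \eqref{eq:conv}, note that $s_{t-1-j}\ge cs_t$ if $j<t/2$, and $s_j\ge s_t/2$ otherwise. In each half, bound the remaining sum by $\eta\sum_{j<t}s_j^{-a}\le\eta+\int_1^{s_t}s^{-a}\,ds$.
\end{proof}

\begin{lemma}\label{lem:gronwall}
Let $\xi\in(0,1/2]$ and $y_k=2^{-\xi k}+\sigma$. Let $X_k,\omega_k\ge0$ be finite sequences, indexed from $0$, with
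\[ X_k\le C_1(y_k+Z_k),\qquad Z_k:=\sum_{i<k}2^{(i-k)/2}\omega_iX_i . \]
Suppose that either $\xi<1/2$ and $\sum_i\omega_i^2\le C_1$, or $\sum_i\omega_i\le C_1$. Then $X_k\le Cy_k$, where $C$ depends only on $C_1$ and $\xi$.
\end{lemma}

\begin{proof}
We have $Z_0=0$ and $Z_{k+1}=2^{-1/2}(Z_k+\omega_kX_k)\le2^{-1/2}(e^{C_1\omega_k}Z_k+C_1\omega_ky_k)$. Since $y_i\le2^{\xi(k-i)}y_k$ for $i\le k$, iteration gives
\[ Z_k\le C_1y_k\sum_{i<k}\omega_i\,2^{-(1/2-\xi)(k-i)}\exp\Big(C_1\sum_{i<l<k}\omega_l\Big). \]
In the second case the sum is at most $C_1e^{C_1^2}$. In the first case $\omega_i\le\sqrt{C_1}$ and $\sum_{i<l<k}\omega_l\le\sqrt{C_1(k-i)}$, so the sum is dominated by a convergent series in $k-i$.
\end{proof}

\section{Proofs Gradient Descent}\label{app:GD}

We first compare the empirical and the population gradient, uniformly on the ball.

\begin{lemma}\label{lem:dev}
Let $\la,\sigma\in(0,1]$ satisfy the first two conditions in \eqref{eq:adm}. With probability at least $1-\delta/2$,
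\[ |\ip{\hat G(f)-G(f)}{v}|\le C\la\big(\|f-\fp\|+\sigma\big)[v]_\la\qquad\text{for all }f\in\Bd,\ v\in\cH_1 . \]
\end{lemma}

\begin{proof}
Put $\mu=\la\sigma^{2(1-\beta)}$. The two conditions give $1/n\le\la\sigma^2\le\mu\le\la$ and $\nd\la\mu^\nu\ge1$. We apply Lemma \ref{lem:conc} three times, with $\delta/6$ in place of $\delta$ and with $\theta=1-\tau/2$. The choices, and the resulting bounds on the factor $\Delta$ of that lemma, are
\[
\begin{array}{lll}
V_x=S_x,&\text{level }\la:&\Delta\le C\nd^{-1/2}\la^{(1-\nu)/2}\le C\la,\\[2pt]
V_x=S_xA'(\fp),&\text{level }\la:&\Delta\le C\nd^{-1/2}\la^{(1-\tau)/2}\le C\la\sigma,\\[2pt]
V_x=S_x,&\text{level }\mu:&\Delta\le C\nd^{-1/2}\mu^{(1-\nu)/2}\le C\la\sqrt{\mu/\la}.
\end{array}
\]
None of the three events depends on $f$. Let $\hat L=\frac1n\sum_iS_{x_i}^*S_{x_i}$, $\zeta=\frac1n\sum_iS_{x_i}^*\epsilon_i$, $e=f-\fp$ and $y=(A'(f)-A'(\fp))v$. Then
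\[ \ip{\hat G(f)-G(f)}{v}=\ip{(\hat L-L)(A(f)-A(\fp))}{A'(f)v}-\ip{A'(\fp)^*\zeta}{v}-\ip{\zeta}{y}. \]
We have $\|A(f)-A(\fp)\|\le\lip\|e\|$ and $\|A'(f)v\|\le\lip\|v\|$. Assumption \ref{ass:A}(ii) gives $\|A'(f)v\|_{L,\la}\le C\|v\|_\la$. So the first term is at most $C\la\|e\|[v]_\la$ in modulus. The second is at most $C\la\sigma[v]_\la$. For the third, Assumptions \ref{ass:der} and \ref{ass:A}(ii) give
\begin{align*}
\sqrt{\mu/\la}\,\|y\|&\le C_\beta\sigma^{1-\beta}\|e\|^\beta\|v\|\le C(\|e\|+\sigma)\|v\|,\\
\sqrt{\mu/\la}\,\|y\|_{L,\mu}&\le\sqrt{\mu/\la}\,\|y\|+\la^{-1/2}C_R\|e\|\|Bv\|\le C(\|e\|+\sigma)\|v\|_\la .
\end{align*}
Hence $|\ip\zeta y|\le C\la\sqrt{\mu/\la}\,\|y\|_{L,\mu}^\theta\|y\|^{1-\theta}\le C\la(\|e\|+\sigma)[v]_\la$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:GD}}

The following deterministic statement serves for both GD and SGD.

\begin{proposition}\label{prop:det}
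Let $C_0\ge1$. There are $c_\star\in(0,1/e]$ and $C_\star$, depending also on $C_0$, with the following property. Let $\la,\sigma>0$ satisfy the last condition in \eqref{eq:adm}, and let $N\le1/(\eta\la)$. Suppose that $f_0=g_0$, that $f_0,\dots,f_{N-1}\in\Bd$, and that for $t<N$
\[ f_{t+1}=f_t-\eta G(f_t)+\eta p_t+\eta m_t,\qquad |\ip{p_t}{v}|\le C_0\la(\|f_t-\fp\|+\sigma)[v]_\la\quad\text{for all }v . \]
Suppose also that $z_t:=\eta\sum_{j<t}Q^{t-1-j}m_j$ satisfies $\|z_t\|_\la\le C_0\sigma$ for $t\le N$. Then $f_N\in\Bd$, and $f_t$ satisfies \eqref{eq:bound} for all $t\le N$.
\end{proposition}

\begin{proof}
The constants $c,C$ below do not depend on $c_\star$ or $N$. Note that $\sigma\le c_\star$, and $\la s_t\le2$ for $t\le N$. Put
\[ e_t=f_t-\fp,\quad h_t=e_t-z_t,\quad a_t=(\|h_t\|^2+\sigma^2)^{1/2},\quad b_t=\|Be_t\|,\quad \varphi_t=s_t^{-\rb}+\sigma . \]
Then $\|e_t\|+\sigma\le Ca_t$ and $\|Bz_t\|\le C\sqrt\la\,\sigma$.

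\medskip
{\bf Step 1: Energy estimate.} We have $h_{t+1}=h_t-\eta G(f_t)+\eta q_t$ with $q_t=p_t+Tz_t$. The hypotheses give $|\ip{q_t}{v}|\le C\la a_t\|v\|_\la$. Let $\varrho_t=\|F(f_t)-F(\fp)\|$. By Lemma \ref{lem:basic}(a), $\|h_t\|_\la\le C(a_t+\varrho_t/\sqrt\la)$. Together with Lemma \ref{lem:basic}(b), this yields
\begin{gather*}
\|q_t\|\le C\sqrt\la\,a_t,\qquad |\ip{q_t}{h_t}|\le C(\la a_t^2+\sqrt\la\,a_t\varrho_t),\\
\ip{G(f_t)}{h_t}\ge(1-\alpha)\varrho_t^2-C\sqrt\la\,a_t\varrho_t,\qquad \eta\|G(f_t)\|^2\le\varrho_t^2 .
\end{gather*}
Expanding $\|h_{t+1}\|^2$, we obtain
\[ a_{t+1}^2\le a_t^2-(1-2\alpha)\eta\varrho_t^2+C\eta(\sqrt\la\,a_t\varrho_t+\la a_t^2). \]
Young's inequality gives $a_{t+1}^2+c\eta b_t^2\le(1+C\eta\la)a_t^2$. Therefore
\begin{equation}\label{eq:energy}
a_t^2+c\eta\sum_{j=i}^{t-1}b_j^2\le e^{C\la\eta(t-i)}a_i^2\le Ca_i^2,\qquad 0\le i\le t\le N .
\end{equation}
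Since $a_0\le d_0+\sigma$, both $a_t$ and $\eta\sum_{j<N}b_j^2$ are bounded by a constant.

\medskip
{\bf Step 2: Reconstruction error.} By Lemma \ref{lem:basic}(c), with $w_j=w(f_j)$,
\begin{equation}\label{eq:duhamel}
h_t=Q^te_0+\eta\sum_{j<t}Q^{t-1-j}(p_j-B^*w_j),\qquad \|w_j\|\le Ca_jb_j .
\end{equation}
Let $u\in\{0,1/2\}$ and $k\le N$. The source condition and \eqref{eq:spec} give $\|T^uQ^ke_0\|\le Cs_k^{-\rb-u}$. They also give $[T^uQ^kv]_\la\le Cs_k^{-u}(\la s_k)^{-\theta/2}\|v\|$, because $\la s_k\le2$. By duality,
\begin{equation}\label{eq:p}
\|T^uQ^kp_j\|\le C\la a_js_k^{-u}(\la s_k)^{-\theta/2},\qquad\text{in particular}\quad \|Q^kp_j\|\le C\sqrt\la\,a_js_k^{-1/2}.
\end{equation}

We divide time into dyadic blocks. Let $t_i=(2^i-1)\lceil1/\eta\rceil$, so that $s_{t_i}$ and $\eta(t_{i+1}-t_i)$ lie between $2^i$ and $C2^i$. For $t_i\le N$ define
\[ I_i=\{j:\ t_i\le j<\min(t_{i+1},N)\},\qquad X_i=a_{t_i},\qquad \omega_i=\Big(\eta\sum_{j\in I_i}b_j^2\Big)^{1/2}+(\la2^i)^{1/2}. \]
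By \eqref{eq:energy} and $\la2^i\le2$,
\begin{equation}\label{eq:omega}
a_j\le CX_i\quad(t_i\le j\le N),\qquad \sum_i\omega_i^2\le C,\qquad \omega_i\le CX_i+(\la2^i)^{1/2}.
\end{equation}
Take $t=t_k\le N$ in \eqref{eq:duhamel}. If $i\le k-2$, then $s_{t-1-j}\ge2^{k-1}$ on $I_i$. By \eqref{eq:spec}, \eqref{eq:p} and Cauchy--Schwarz, this block contributes at most
\[ C2^{-k/2}X_i\,\eta\sum_{j\in I_i}(b_j+\sqrt\la)\le C2^{(i-k)/2}\omega_iX_i . \]
For $i=k-1$, the terms with $p_j$ contribute at most $C(\la2^i)^{1/2}X_i$, by \eqref{eq:p} and \eqref{eq:conv}. Testing against a unit vector and using \eqref{eq:square} gives
\[ \Big\|\eta\sum_{j\in I_i}Q^{t-1-j}B^*w_j\Big\|\le\Big(\eta\sum_{j\in I_i}\|w_j\|^2\Big)^{1/2}\le C\omega_iX_i . \]
Altogether,
\begin{equation}\label{eq:dyadic}
X_k\le C\Big(2^{-\rb k}+\sigma+\sum_{i<k}2^{(i-k)/2}\omega_iX_i\Big).
\end{equation}
If $\rb<1/2$, the first case of Lemma \ref{lem:gronwall} gives $X_k\le C(2^{-\rb k}+\sigma)$.

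If $\rb=1/2$, the same case with $\xi=1/4$ gives $X_i\le C(2^{-i/4}+\sigma)$. By \eqref{eq:omega}, we then have $\omega_iX_i\le C\omega_i'X_i+C\sigma$, where $\omega_i'=2^{-i/4}+(\la2^i)^{1/2}$ and $\sum_i\omega_i'\le C$. So \eqref{eq:dyadic} holds with $\omega'$ in place of $\omega$, and the second case of Lemma \ref{lem:gronwall} applies with $\xi=1/2$. In both situations, \eqref{eq:omega} yields
\begin{equation}\label{eq:rec}
a_t\le C\varphi_t\quad\text{and}\quad\|e_t\|\le C_2\varphi_t\qquad(t\le N)
\end{equation}
for some constant $C_2$.

\medskip
{\bf Step 3: The last iterate lies in the ball.} Choose $c_\star\le d/(2C_2)$. If $C_2s_N^{-\rb}\le d/2$, then \eqref{eq:rec} gives $\|e_N\|\le d$. Otherwise $\eta N\le C$, and \eqref{eq:energy} gives $\|e_N\|\le e^{C\la}(d_0+\sigma)+C_0\sigma$. This is at most $d$ when $c_\star$ is small, since $d_0<d$.

\medskip
{\bf Step 4: Prediction error.} Apply $B$ to \eqref{eq:duhamel}. We have $\|Bz_t\|+\|BQ^te_0\|\le Cs_t^{-1/2}\varphi_t$. Since $\theta<1$, the bounds \eqref{eq:p}, \eqref{eq:rec} and \eqref{eq:conv} show that the terms with $p_j$ contribute at most
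\[ C\la^{1-\theta/2}\eta\sum_{j<t}s_{t-1-j}^{-(1+\theta)/2}\varphi_j\le C(\la s_t)^{1-\theta/2}s_t^{-1/2}\varphi_t\le Cs_t^{-1/2}\varphi_t . \]
As $\|BQ^kB^*\|\le Cs_k^{-1}$, we get
\begin{equation}\label{eq:b}
b_t\le Cs_t^{-1/2}\varphi_t+C\eta\sum_{j<t}s_{t-1-j}^{-1}a_jb_j .
\end{equation}
Cauchy--Schwarz on each block, \eqref{eq:energy} and \eqref{eq:rec} give
\[ \eta\sum_{j<t}a_jb_j\le C\sum_{i:\,t_i<t}2^{i/2}X_i^2\le C\sum_{i:\,t_i<t}\big(2^{(1/2-\rb)i}\,2^{-\rb i}+2^{i/2}\sigma\big)\le Cs_t^{1/2}\varphi_t . \]
Thus the indices $j<t/2$ contribute at most $Cs_t^{-1/2}\varphi_t$ to \eqref{eq:b}.

Let $\Gamma=\max_{t\le N}s_t^{1/2}b_t/\varphi_t$. For $t/2\le j<t$ we have $a_jb_j\le C\Gamma s_t^{-1/2}\varphi_t^2$. By \eqref{eq:conv}, there is a constant $C_3$ with
\[ s_t^{1/2}b_t/\varphi_t\le C_3+C_3\,\varphi_t\log(2s_t)\,\Gamma . \]
Fix $s^\circ$ such that $C_3s^{-\rb}\log(2s)\le1/4$ for $s\ge s^\circ$. Take $c_\star$ so small that $C_3\sigma\log(4/\la)\le1/4$. If $s_t\ge s^\circ$, the right-hand side is at most $C_3+\Gamma/2$. If $s_t<s^\circ$, the left-hand side is at most $\kappa ds^\circ$. Hence $\Gamma\le C$.

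This and \eqref{eq:rec} prove \eqref{eq:bound} for $u\in\{0,1/2\}$. The other values of $u$ follow from $\|T^ue\|\le\|e\|^{1-2u}\|Be\|^{2u}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:GD}]
Work on the event of Lemma \ref{lem:dev}, and take $p_t=G(g_t)-\hat G(g_t)$ and $m_t=0$. By Proposition \ref{prop:det} and induction on $N$, all iterates up to time $1/(\eta\la)$ lie in $\Bd$ and satisfy \eqref{eq:bound}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

The unknown has three parts, $f=(a,v,z)$. The pair $(a,v)$ is not affected by noise and keeps the error large up to the time horizon. After that, either $z$ has absorbed too much noise, or the iteration has reached a spurious stationary point. In this proof $c$ and $C$ are numerical constants, and ``$n$ large'' does not depend on $\eta$.

\medskip
{\bf Step 1: The model.} Let
\[ \la=n^{-1/\gamma},\qquad \sigma=\la^\rb,\qquad N=\lceil1/(\eta\la)\rceil . \]
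Let $X$ be uniform on $\{1,\dots,m\}$ and $\cY=\RR^4$. We distinguish two cases, which fix $m$, a number $\mu\le\la$ and a linear map $J$.
\begin{itemize}
\item \emph{Case I: $\gamma=2\rb+1+\tau$.} Take $\mu=\la$, $m=\lceil\la^{-\tau}\rceil$, $z\in\RR^m$ and $(Jz)(x)=\sqrt{m\la}\,z_x$.
\item \emph{Case II: $\gamma>2\rb+1+\tau$.} Take $\mu=\la\sigma^{2(1-\beta)}$, $m=\lceil\mu^{-\nu}\rceil=\lceil n\la\rceil$, $z\in\RR$ and $(Jz)(x)=z\phi(x)$. Here $\phi(x)=\iota(2n+1)^{-x}$, and $\iota\in(0,\sqrt\mu]$ is chosen in Step 5.
\end{itemize}
In both cases $m\le n$, $m\mu^\nu\le2$ and $m\to\infty$. Let $\cH_1$ be the Euclidean space of triples $(a,v,z)$ with $a,v\in\RR$. Let $\cH_2$ consist of the functions $g:\{1,\dots,m\}\to\RR^4$ whose first two components are constant, with
\[ \|g\|^2=|g^{(1)}|^2+|g^{(2)}|^2+\mu^{-1}\big(\|g^{(3)}\|_{L^2}^2+\|g^{(4)}\|_{L^2}^2\big). \]
Define
\[ A_0(a,v,z)=\big(a(1-\sqrt\la\,v),\ \sqrt\la\,v,\ Jz,\ 0\big),\qquad \fp=0,\qquad g_0=\tfrac1{50}(1,\la^r,0), \]
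and $Y=(0,0,\xi,\xi)$, where $\xi$ is a uniform random sign independent of $X$. In Case I we use $A=A_0$. In Case II, $A$ will agree with $A_0$ near $0$.

We check the assumptions. The noise condition holds with $M=\Sigma=2$, and $\|S_x\|_{HS}^2=2+2m\mu\le6=:\kappa_0^2$. The eigenvalues of $L$ are $1$ (twice) and $\mu$ ($2m$ times). Moreover $T=\operatorname{diag}(1,\la,\la I_m)$ in Case I, and $T=\operatorname{diag}(1,\la,\|\phi\|_{L^2}^2)$ in Case II. Since $x/(x+s)\le(x/s)^p$ for $p\in(0,1]$, Assumption \ref{ass:dim} holds with $C_\cN=6$. Assumption \ref{ass:source} holds with $D=d_0=1/25$ and $d=1/12$.

We have $\|A_0'(0)\|\le1$. For the remaining assumptions it suffices to show, for $f\in\Bd$ and all $h$,
\begin{equation}\label{eq:check}
\|A'(f)-A'(0)\|\le\min\{17,\ C\|f\|^\beta\},\qquad \|(F'(f)-B)h\|\le\min\{\tfrac16,\ C\|f\|\}\,\|Bh\| .
\end{equation}
The first bound gives Assumption \ref{ass:der} with $\lip=18$; in particular $\eta\le1/2$. The second gives Assumption \ref{ass:A}(ii): let $R_f-I$ map $Bh$ to $(F'(f)-B)h$ and vanish on the orthogonal complement of the range of $B$. By the mean value inequality it also gives $\|F(f)-F(\tilde f)-B(f-\tilde f)\|\le\frac16\|B(f-\tilde f)\|$. Hence Assumption \ref{ass:A}(i) holds with $\alpha=\frac13\cdot\frac65=\frac25$.

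For $h=(h_a,h_v,h_z)$ we have $(A_0'(f)-A_0'(0))h=(-\sqrt\la(vh_a+ah_v),0,0,0)$. Its norm, in $\cH_2$ and in $L^2$, is at most $\|f\|\|Bh\|\le\|f\|\|h\|$. So $A_0$ satisfies \eqref{eq:check}, even with $1/12$ in place of $17$ and $1/6$.

\medskip
{\bf Step 2: The error up to time $N$.} Run GD with $A_0$ and write $g_t=(a_t,v_t,z_t)$ and $\chi_t=1-\sqrt\la\,v_t$. For every sample,
\[ a_{t+1}=(1-\eta\chi_t^2)a_t,\qquad v_{t+1}=(1-\eta\la)v_t+\eta\sqrt\la\,a_t^2\chi_t . \]
If $\chi_j\in[1/2,1]$ for all $j<t$, then
\[ e^{-2\eta t}a_0\le a_t\le(1-\eta/4)^ta_0,\qquad 0\le v_t\le a_0\la^r+4a_0^2\sqrt\la\le\sigma/2, \]
and so $\chi_t\in[1/2,1]$. By induction these bounds hold for all $t$, and $a_t$ is strictly decreasing. For $\eta t\le1$ we have $a_t\ge e^{-2}a_0$. For $1/\eta<t\le N$ we have $(1-\eta\la)^t\ge e^{-4}$, and therefore
\begin{equation}\label{eq:v}
v_t\ge e^{-4}\Big(a_0\la^r+\tfrac12\sqrt\la\,\eta\sum_{0\le j\le1/\eta}a_j^2\Big)\ge c_1\max\{\la^r,\sqrt\la\}=c_1\sigma
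\end{equation}
for a numerical $c_1>0$. The term $\sqrt\la$ is created by the nonlinearity and causes the saturation. We conclude that
\begin{equation}\label{eq:early}
\|T^ug_t\|\ge c\la^u\sigma=c\,n^{-(\rb+u)/\gamma}\qquad(t\le N).
\end{equation}

\medskip
{\bf Step 3: The size of the noise.} Put $\Xi_x=\sum_{i:\,x_i=x}\xi_i$ and $W=\frac1n\sum_x|\Xi_x|$. We have $\EE\Xi_x^2=n/m$ and $\EE\Xi_x^4\le n/m+3(n/m)^2\le4(n/m)^2$. H\"older's inequality gives $\EE|\Xi_x|\ge\frac12\sqrt{n/m}$, so $\EE W\ge\frac12\sqrt{m/n}$. Replacing one observation changes $W$ by at most $2/n$, so $\operatorname{Var}W\le2/n$ by the Efron--Stein inequality. By Chebyshev's inequality,
\begin{equation}\label{eq:W}
W\ge\tfrac14\sqrt{m/n}\qquad\text{with probability at least }1-32/m .
\end{equation}

\medskip
{\bf Step 4: Conclusion in Case I.} Let $\pi_x=\frac mn\#\{i:x_i=x\}$. By Chernoff's bound, $\max_x\pi_x\le2$ with probability at least $1-me^{-n/(3m)}$, which tends to $1$. The coordinates of $z_t$ are
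\[ z_{t,x}=\sqrt{m\la}\;\frac{\Xi_x}{n}\;\eta\sum_{j<t}(1-\eta\la\pi_x)^j . \]
If $\pi_x\le2$ and $t\ge N$, then $\eta\sum_{j<t}(1-\eta\la\pi_x)^j\ge(1-e^{-2})/(2\la)\ge1/(3\la)$. Cauchy--Schwarz gives $\|z_t\|\ge W/(3\sqrt\la)$. Since $m/n\ge\la\sigma^2$, the bound \eqref{eq:W} yields $\|T^ug_t\|\ge\la^u\sigma/12$ for all $t\ge N$. With \eqref{eq:early}, this proves the theorem in Case I.

\medskip
{\bf Step 5: In Case II, the iterate $g_N$ stores the noise.} We continue to run GD with $A_0$. With $Z=\frac1n\sum_x\Xi_x\phi(x)$ and $\pi=\frac1n\sum_i\phi(x_i)^2$,
\[ z_N=\eta Z\sum_{j<N}(1-\eta\pi)^j . \]
As $\iota\to0$, the ratio $z_N/\iota$ tends to $\frac{\eta N}{n}\sum_x\Xi_x(2n+1)^{-x}$. This limit is an injective function of the integer vector $\Xi\in[-n,n]^m$. There are finitely many samples, so we can fix $\iota$ so small that $z_N$ determines $\Xi$, and hence $Z$ and $W$. If $W>0$, then $Z\ne0$. In that case $z_N$ also determines $\pi$, because $N\ge2$ and the sum above is strictly decreasing in $\pi$.

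Call a sample \emph{good} if $W\ge\sqrt\la/4$ and $|Z|\le\|\phi\|_{L^2}\sqrt\la\,\sigma$. We have $m/n\ge\la$, $\EE Z^2=\|\phi\|_{L^2}^2/n$ and $n\la\sigma^2\ge\la^{-\tau}$. By \eqref{eq:W} and Chebyshev's inequality, the sample is good with probability at least $1-32/m-\la^\tau$, which tends to $1$.

Let $P$ be the finite, non-random set of values taken by $g_N$ on good samples. Each $p\in P$ determines $\Xi$, $W$ and the empirical gradient for $A_0$ at $p$, namely
\[ \nabla_p=\big(a_N\chi_N^2,\ \ \la v_N-\sqrt\la\,a_N^2\chi_N,\ \ -(1-\eta\pi)^NZ\big). \]
For large $n$ we have $a_N\le e^{-1/(4\la)}\le\la\sigma$. The first two entries are then at most $\la\sigma$ in modulus, and the third is at most $\|\phi\|_{L^2}\sqrt\la\,\sigma\le\la\sigma$. Thus $\|\nabla_p\|\le2\la\sigma$ and $|\ip{\nabla_p}{h}|\le2\sqrt\la\,\sigma\|Bh\|$. Define $E_p:\cH_1\to\cH_2$ by
\[ (E_ph)(x)=\frac{\ip{\nabla_p}{h}}{W}\,(0,0,0,\operatorname{sign}\Xi_x). \]
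It satisfies
\begin{equation}\label{eq:E}
\|E_p\|\le8\sigma\sqrt{\la/\mu}=8\sigma^\beta,\qquad \|SE_ph\|\le8\sigma\|Bh\| .
\end{equation}

\medskip
{\bf Step 6: Making $g_N$ stationary.} Choose $\varrho>0$ smaller than $c_1\sigma/2$, than $a_{N-1}-a_N$, and than half the distance between any two points of $P$. Let $\psi_0:\RR\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[0,\infty)$, with $|\psi_0'|\le1$. Put $\psi(s)=\psi_0(\|\phi\|_{L^2}\log(s/\varrho))$ and $\psi(0)=1$. Then $\psi=1$ near $0$, $\psi=0$ on $[\varrho,\infty)$, and $|s\psi'(s)|\le\|\phi\|_{L^2}$. Define the smooth, non-random operator
\[ A(f)=A_0(f)+\sum_{p\in P}\psi(\|f-p\|)\,E_p(f-p). \]
The summands have disjoint supports, and by \eqref{eq:v} we have $\|f\|\ge c_1\sigma/2$ on these supports. At $f=p+s\omega$ with $s\ge0$ and $\|\omega\|=1$, the derivative of the summand in direction $h$ is
\[ \psi(s)E_ph+s\psi'(s)\ip{\omega}{h}E_p\omega . \]
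The singular values of $B$ lie between $\|\phi\|_{L^2}$ and $1$, so $|s\psi'(s)\ip\omega h|\le\|Bh\|\le\|h\|$. By \eqref{eq:E}, this derivative has norm at most $16\sigma^\beta\|h\|$ in $\cH_2$ and at most $16\sigma\|Bh\|$ in $L^2$. On the supports $\sigma\le2\|f\|/c_1$, and $16\sigma\le1/12$ for large $n$. Hence $A$ satisfies \eqref{eq:check}, and therefore all assumptions.

Now run GD with $A$ on a good sample. For $t<N$, the first coordinate of the iterate for $A_0$ is $a_t>a_N+\varrho$, so this iterate lies outside all supports. The two runs therefore agree up to time $N$, and $g_N=p\in P$. At this point $A(p)=A_0(p)$ and $A'(p)=A_0'(p)+E_p$. The fourth component of the $i$-th residual is $-\xi_i$, so
\[ \hat G(p)=\nabla_p-\frac{\nabla_p}{W}\cdot\frac1n\sum_i\xi_i\operatorname{sign}\Xi_{x_i}=0 . \]
Thus $g_t=g_N$ for all $t\ge N$, and \eqref{eq:early} holds for all $t$. \qed

\section{Proofs Stochastic Gradient Descent}\label{app:SGD}

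\begin{proof}[Proof of Theorem \ref{thm:SGD}]
Put $m_{t,i}=\hat G(f_t)-\nabla_{j_{t,i}}(f_t)$ if $f_0,\dots,f_t\in\Bd$, and $m_{t,i}=0$ otherwise. Given the data, and in lexicographic order, these are martingale differences of norm at most $2\kappa(\kappa d+M)$. Let $m_t=\frac1b\sum_im_{t,i}$ and define $z_t$ as in Proposition \ref{prop:det}.

Fix $t\le1/(\eta\la)$. Then $z_t$ is the sum of the martingale differences $\frac\eta bQ^{t-1-j}m_{j,i}$ over $j<t$ and $i\le b$. By \eqref{eq:spec}, their norms $\|\cdot\|_\la$ are at most $C\frac\eta b(\la s_{t-1-j})^{-1/2}$. By \eqref{eq:conv}, the squares of these bounds sum to at most
\[ V:=C\frac{\eta}{b\la}\log\frac1\la . \]
Theorem 3.5 of \citet{Pin} states that martingale differences $\Delta_k$ in a Hilbert space with $\sum_k\operatorname{ess\,sup}\|\Delta_k\|^2\le V$ satisfy $\PP(\|\sum_k\Delta_k\|\ge x)\le2e^{-x^2/(2V)}$. We apply it with the Hilbert norm $\|\cdot\|_\la$ and $x^2=2V\log(4/(\eta\la\delta))$. By \eqref{eq:batch}, $x\le C\sigma$. A union bound shows that, with probability at least $1-\delta/2$, we have $\|z_t\|_\la\le C\sigma$ for all $t\le1/(\eta\la)$.

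Intersect this event with that of Lemma \ref{lem:dev}. As long as the iterates lie in $\Bd$, the recursion \eqref{eq:SGD} has the form required in Proposition \ref{prop:det}, with $p_t=G(f_t)-\hat G(f_t)$. Induction on $N$ completes the proof.
\end{proof}

\section{Proofs Restarted Gradient Descent}\label{app:restart}

\subsection{Preparatory Results}

\begin{proposition}[One restart]\label{prop:one}
Let $p\in\Bd$ be non-random, and suppose that $e=p-\fp$ satisfies $C_R\|e\|\le1/2$. Let $\la\in(0,1]$, and suppose that $\sigma:=(\nd\la^{1+\tau})^{-1/2}$ is below a sufficiently small constant. Let $p^+$ be the result of $N=\lfloor1/(\eta\la)\rfloor$ GD steps from $g_0$ for the map $f\mapsto A(p)+A'(p)(f-p)$, on $n$ observations. With probability at least $1-\delta$,
\[ \|p^+-\fp\|_\la\le C\Big(\la^r+\sigma+\la^{-1/2}\|e\|\|Be\|+\|e\|\la^\rb\log(2/\la)\Big). \]
\end{proposition}

\begin{proof}
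Let $V_x=S_xA'(p)$, and define $U,\hat U,\zeta$ as in Lemma \ref{lem:conc}. Then $U=B^*R_p^*R_pB$, so $\frac14T\preceq U\preceq\frac94T$. Hence $\cN_U(\mu)\le C\mu^{-\tau}$ for all $\mu>0$, and $\|\cdot\|_{U,\la}$ is equivalent to $\|\cdot\|_\la$. Also $\la\ge1/n$, since $\sigma\le1$. Lemma \ref{lem:conc} with $\theta=1$ shows that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:one}
|\ip\zeta v|\le C\la\sigma\|v\|_\la,\qquad |\ip{(\hat U-U)v'}{v}|\le C\la\sigma\|v'\|\|v\|_\la\qquad\text{for all }v,v' .
\end{equation}
Taking $v'=v$ and using that $\sigma$ is small, we see that $\|\cdot\|_{\hat U,\la}$ is also equivalent to $\|\cdot\|_\la$.

Say that $y\in\cH_1$ has \emph{size at most $\omega$} if $|\ip yv|\le\la\omega\|v\|_\la$ for all $v$. In that case $\|(I+\hat U/\la)^{-1/2}y\|\le C\la\omega$, and so $\|\Pi(\hat U)y\|_\la\le C\omega\|(\la+\hat U)\Pi(\hat U)\|$ for every polynomial $\Pi$. With $\hat Q=I-\eta\hat U$, this gives
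\begin{equation}\label{eq:size}
\|\hat Q^ky\|_\la\le C\omega s_k^{-1}\quad(k\le N),\qquad \Big\|\eta\sum_{k<N}\hat Q^ky\Big\|_\la\le C\omega .
\end{equation}
Let $e_0=g_0-\fp$, $\varrho=A(\fp)-A(p)+A'(p)e\in\cH_2$ and $\zeta'=\frac1n\sum_iV_{x_i}^*\varrho(x_i)$. Unrolling the affine iteration and telescoping $\hat Q^N-Q^N$, we obtain
\[ p^+-\fp=Q^Ne_0+\eta\sum_{j<N}\hat Q^{N-1-j}(T-\hat U)Q^je_0+\eta\sum_{k<N}\hat Q^k(\zeta+\zeta'). \]

{\bf First term.} Since $c/\la\le s_N\le2/\la$, the source condition and \eqref{eq:spec} give $\|Q^Ne_0\|_\la\le C\la^r$.

{\bf Second term.} Assumption \ref{ass:A}(ii) gives $|\ip{(T-U)v'}{v}|\le C\|e\|\|Bv'\|\|Bv\|$. By \eqref{eq:one} and \eqref{eq:spec}, the vector $(T-\hat U)Q^je_0$ has size at most $C(\la^{-1/2}\|e\|s_j^{-\rb-1/2}+\sigma s_j^{-\rb})$. By \eqref{eq:size} and \eqref{eq:conv}, the norm $\|\cdot\|_\la$ of the second term is at most
\[ C(\|e\|+\sigma)\la^\rb\log(2/\la)\le C\|e\|\la^\rb\log(2/\la)+C\sigma . \]

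{\bf Third term.} Lemma \ref{lem:basic}(a) and Assumption \ref{ass:A}(ii) give $\|S\varrho\|\le2C_R\|e\|\|Be\|$. Also $\sup_x\|\varrho(x)\|\le2\kappa d$. So $\|\varrho(X)\|^2$ is bounded and has variance at most $C\|S\varrho\|^2$. By \eqref{eq:bernstein}, with probability at least $1-\delta/2$,
\[ \frac1n\sum_i\|\varrho(x_i)\|^2\le\|S\varrho\|^2+C\ell\Big(\frac1n+\frac{\|S\varrho\|}{\sqrt n}\Big)\le2\|S\varrho\|^2+C\la\sigma^2 . \]
By Cauchy--Schwarz and $\|\hat U^{1/2}v\|\le C\sqrt\la\|v\|_\la$, the vector $\zeta'$ has size at most $C(\la^{-1/2}\|e\|\|Be\|+\sigma)$. By \eqref{eq:one}, $\zeta$ has size at most $C\sigma$. The second bound in \eqref{eq:size} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:restart}}

We use the confidence parameter $\delta/(K+1)$ in each stage. This and the smaller sample size change $\nd$ only by a constant factor. We prove by induction on $k$ that, outside an event of probability at most $(k+1)\delta/(K+1)$,
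\begin{equation}\label{eq:claim}
\|\hat f_j-\fp\|_{\la_j}\le C\la_j^r\qquad\text{for all }j\le k .
\end{equation}
The constant may grow with $k$, which is harmless because $K$ depends only on $r$.

\medskip
{\bf Base Case.} Apply Theorem \ref{thm:GD} with the always valid exponents $\tau=\nu=1$ and $\beta=0$, and with $\la=\nd^{-1/4}$, $\sigma=\la^\rb$. Since $\nd\la^2\sigma^2\ge\nd^{1/4}$, its conditions hold for large $\nd$. It gives $\|\hat f_0-\fp\|\le C\nd^{-\rb/4}$. As $q^K\ge2/\rb$, we have
\[ \la_0^{r+1/2}\ge\nd^{-q^{-K}/2}\ge\nd^{-\rb/4}. \]
Hence $\|\hat f_0-\fp\|_{\la_0}\le C\la_0^{-1/2}\|\hat f_0-\fp\|\le C\la_0^r$.

\medskip
{\bf Inductive Step.} Condition on the blocks $0,\dots,k-1$, and assume \eqref{eq:claim} for $k-1$. Then $e=\hat f_{k-1}-\fp$ satisfies $\|e\|\le C\la_{k-1}^r$ and $\|Be\|\le C\la_{k-1}^{r+1/2}$. Since $\la_k\ge\nd^{-1/(2r+1+\tau)}$, we also have $(\nd\la_k^{1+\tau})^{-1/2}\le\la_k^r$. For large $\nd$, Proposition \ref{prop:one} therefore applies on block $k$ with $p=\hat f_{k-1}$ and $\la=\la_k\le\la_{k-1}$. It yields
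\[ \|\hat f_k-\fp\|_{\la_k}\le C\la_k^r+C\la_k^{-1/2}\la_{k-1}^{r+\rb+1/2}\log(2/\la_k). \]
We have $\la_k=\la_{k-1}^q$, so the choice of $q$ gives $\la_k^{r+1/2}=\la_{k-1}^{r+1/2+\rb/2}$. The last term is thus $C\la_k^r\la_{k-1}^{\rb/2}\log(2/\la_k)\le C\la_k^r$. This proves \eqref{eq:claim}.

For large $\nd$, \eqref{eq:claim} places every $\hat f_k$ in $\Bd$. The theorem follows from $\|T^uv\|\le\la_K^u\|v\|_{\la_K}$ and $\la_K=\nd^{-1/(2r+1+\tau)}$. \qed

\subsection{Proof of Proposition \ref{prop:minimax}}

This is Assouad's argument. Let $\la=n^{-1/(2r+1+\tau)}$ and $m=\lceil\la^{-\tau}\rceil$. Let $X$ be uniform on $\{1,\dots,m\}$, with scalar outputs and independent standard Gaussian noise. Take $\cH_1=\RR^m$, $[Af](x)=\sqrt{m\la}\,f_x$ and $g_0=0$, and give $\cH_2$ the norm $\la^{-1/2}\|\cdot\|_{L^2}$. Then $T$ and $L$ both equal $\la I$, and the assumptions hold for every $\fp\in\{\pm D\la^r/\sqrt m\}^m$.

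Changing one sign of $\fp$ gives two laws of the sample with Kullback--Leibler divergence $2D^2n\la^{2r+1}/m\le2D^2$. By Pinsker's inequality, their total variation distance is at most $D=1/25$. Under the uniform prior, the expected fraction of coordinates in which $\hat f$ does not have the sign of $\fp$ is therefore at least $12/25$. For some $\fp$, this fraction is at least $1/4$ with probability at least $(\frac{12}{25}-\frac14)/\frac34>\frac14$. On that event $\|T^u(\hat f-\fp)\|\ge\frac D2\la^{r+u}$. \qed

\section{Probabilistic Bounds}\label{app:prob}

We use Bernstein's inequality in the form of \citet[Proposition 2]{CDV}. Let $Z_1,\dots,Z_n$ be independent, identically distributed and centered in a Hilbert space, with $\EE\|Z_1\|^l\le\frac12l!\,\varsigma^2H^{l-2}$ for all $l\ge2$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:bernstein}
\Big\|\frac1n\sum_iZ_i\Big\|\le2\Big(\frac Hn+\frac\varsigma{\sqrt n}\Big)\log\frac2\delta .
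\end{equation}

\begin{lemma}\label{lem:conc}
Let Assumption \ref{ass:noise} hold. Let $V_x:\cH\to\cY$ be a non-random measurable family of operators with $\|V_x\|_{HS}\le C_1$, and put
\[ U=\EE[V_X^*V_X],\qquad \hat U=\frac1n\sum_iV_{x_i}^*V_{x_i},\qquad \zeta=\frac1n\sum_iV_{x_i}^*\epsilon_i . \]
Suppose that $\cN_U(s)\le C_1s^{-\xi}$ for all $s>0$, where $\xi\in(0,1]$. Fix any $\theta\in(1-\xi,1]$ and a level $\mu\in[1/n,1]$. With probability at least $1-\delta$, for all $v,v'\in\cH$,
\[ |\ip\zeta v|\le\Delta\,\|v\|_{U,\mu}^\theta\|v\|^{1-\theta},\qquad |\ip{(\hat U-U)v'}{v}|\le\Delta\,\|v'\|\,\|v\|_{U,\mu}^\theta\|v\|^{1-\theta}. \]
Here $\Delta=C\nd^{-1/2}\mu^{(1-\xi)/2}$, and $C$ depends only on $C_1,\xi,\theta,M,\Sigma$.
\end{lemma}

\begin{proof}
Let $\Lambda=(I+U/\mu)^{-\theta/2}$, so that $\|\Lambda\|\le1$. We claim that
\[ \EE\|\Lambda V_X^*\|_{HS}^2=\mu^\theta\tr\big(U(U+\mu)^{-\theta}\big)\le C\mu^{1-\xi}. \]
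For $\theta=1$ this is the hypothesis. For $\theta<1$, the formula $x^{-\theta}=\frac{\sin\pi\theta}{\pi}\int_0^\infty s^{-\theta}(x+s)^{-1}ds$ gives
\[ \tr\big(U(U+\mu)^{-\theta}\big)\le C_1\int_0^\infty s^{-\theta}(\mu+s)^{-\xi}\,ds=C\mu^{1-\theta-\xi}, \]
where the integral converges because $\theta+\xi>1$.

It follows that $\Lambda V_X^*\epsilon$ and the Hilbert--Schmidt operator $\Lambda(V_X^*V_X-U)$ are centered and satisfy the moment condition of \eqref{eq:bernstein} with $H=C$ and $\varsigma^2=C\mu^{1-\xi}$. Since $\mu\ge1/n$, we have $H/n\le C\varsigma/\sqrt n$. Hence $\|\Lambda\zeta\|\le\Delta$ and $\|\Lambda(\hat U-U)\|\le\Delta$ with probability at least $1-\delta$. Finally, H\"older's inequality for the spectral measure of $U$ gives $\|\Lambda^{-1}v\|\le\|v\|_{U,\mu}^\theta\|v\|^{1-\theta}$.
\end{proof}

\end{document}
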